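# The Price of Many Chances: Personalized Submodular Maximization with an Arbitrary Number of Candidates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In personalized submodular maximization, we prepare $l$ candidate sets for $m$ users with monotone submodular utilities, and every user takes her favorite candidate. Yuan and Tang obtain a constant approximation ratio by enumerating all partitions of the users. We ask what can be achieved in polynomial time when both $l$ and $m$ are large. The natural baselines guarantee $\Omega(m^{-1/2})$. We show that the right exponent is $1/3$. A deterministic algorithm achieves the ratio $\Omega(m^{-1/3})$ for every $l$, and no algorithm with polynomially many value queries improves this guarantee by more than a polylogarithmic factor. For every $l\le\sqrt m$, the optimal ratio is $\max\{1/l,\sqrt{l/m}\}$ up to polylogarithmic factors. Under the randomized Exponential Time Hypothesis, the exponent $1/3$ is also optimal for explicitly given coverage functions.

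## 1 Introduction

Submodular functions model utilities with diminishing returns, and a population of users is naturally described by many such functions $f_1,\dots,f_m$. Yuan and Tang [16] proposed serving this population with a short list of candidate sets, from which every user takes the best. They study two candidates. They close by observing that, for $l$ candidates, enumerating all partitions of the users into $l$ groups gives the ratio $1-1/e$. This takes time exponential in $m$.

When $m$ is large, there are two simple alternatives. Ignoring personalization and running the greedy algorithm on $\sum_i f_i$ gives the ratio $\Omega(1/l)$. Devoting one candidate to each of the $l$ most valuable users gives $\Omega(l/m)$. The better of the two guarantees $\Omega(m^{-1/2})$, and the apparent bottleneck is $l=\sqrt m$.

In this paper, we ask how hard the problem really becomes as the number of candidates grows. The table gives our answer, with constant factors omitted and with polylogarithmic factors omitted in the last column.

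| Number of candidates | Baselines | Our algorithm | Best possible with polynomially many queries |
|---|---|---|---|
| $l\le m^{1/3}$ | $1/l$ | $1/l$ | $1/l$ |
| $m^{1/3}\le l\le m^{1/2}$ | $1/l$ | $\sqrt{l/m}$ | $\sqrt{l/m}$ |
| worst case over all $l$ | $m^{-1/2}$ | $m^{-1/3}$ | $m^{-1/3}$ |

Thus, up to $m^{1/3}$ candidates, ignoring personalization is essentially optimal in the worst case. Past that point the problem becomes easier, and at $l=\sqrt m$ the optimal ratio has recovered to about $m^{-1/4}$. Section 3 presents the algorithm, Section 4 the unconditional lower bound, and Section 5 the lower bound for explicit functions.

### 1.1 Related Work

For additive utilities, our problem is the catalog segmentation problem of Kleinberg, Papadimitriou and Raghavan [10]. They give an approximation scheme for dense instances with a fixed number of catalogs, and a general scheme that adds candidates greedily. Saket [15] conditionally rules out an approximation scheme for two catalogs. Drygala et al. [7] obtain a constant ratio for any number of candidates when utilities are additive with independent 0/1 item values. For general utilities and arbitrary $l$, we know of no published guarantee that improves on the order of the two baselines.

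The partition formulation of [16] is a welfare maximization problem. The users are the goods, and there are $l$ bidders with the fractionally subadditive valuation $A\mapsto\max_S\sum_{i\in A}f_i(S)$. For general valuations of this class, the exponent $1/2$ is optimal with value queries [6, 12]. We pass this barrier by using the marginal values of individual items to decide which users belong together. This resembles the restriction to neighborhoods of guessed vertices in algorithms for densest $k$-subgraph [8, 4].

Our lower bounds combine several known tools:

- the matroids of Balcan and Harvey [1];
- the local structure of threefold tensor codes [2];
- the observation of Raz and Safra [14] that consistency is nearly transitive;
- the peeling argument of Kleitman and Winston [11];
- standard arithmetization, as in [3].

Dinur and Manurangsi [5] also use near transitivity, to prove nearly optimal hardness for 2-CSPs. We include proofs of the versions of these tools that we need.

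## 2 Problem Formulation

The input consists of a set $\Omega$ of $n$ items, monotone submodular functions $f_1,\dots,f_m:2^\Omega\to\mathbb R_{\ge0}$, and integers $1\le k\le n$ and $1\le l\le m$. A value query returns $f_i(S)$ for a chosen $i$ and $S$. We write $\Delta_i(x,A)=f_i(A\cup\{x\})-f_i(A)$ and $z_+=\max\{z,0\}$.

> **P.0** $\quad\displaystyle\max_{S_1,\dots,S_l\subseteq\Omega}\ \sum_{i\in[m]}\max_{j\in[l]}f_i(S_j)\quad$ subject to $|S_j|\le k$ for all $j\in[l]$.

Let $OPT$ be the optimal value. An algorithm has ratio $\alpha$ if its expected value is at least $\alpha\cdot OPT$ on every instance.

We use two properties of the greedy algorithm. Let $F$ be nonnegative, monotone and submodular, and let $B_t$ be the greedy set after $t$ steps. Then

$$F(B_t)\ge\tfrac12\max_{|S|\le t}F(S),\qquad F(B_k\cup\{x\})-F(B_k)\le \frac{F(B_k)}k\quad\text{for all }x\in\Omega.\tag{1}$$

The first inequality is a weakening of the $1-1/e$ guarantee [13]. The second holds because each of the $k$ greedy gains is at least the final marginal value of $x$.

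## 3 Algorithm Design for Arbitrary $l$

Fix an integer $r\ge0$, and let

$$g=m/l,\qquad a=(l+g^r)^{1/(r+1)}.$$

We build the candidates one at a time. Let $p_i$ be the utility of user $i$ from the candidates built so far, and define

$$\mathrm{gain}(S)=\sum_{i\in[m]}(f_i(S)-p_i)_+.$$

Given a target $\theta>0$, we look for a set with gain at least $\theta$. Put $\tau=4\theta/k$ and $\pi_i=p_i+\theta/g$. We try two kinds of sets.

**The packed set** serves users who need few items. Let $B_{i,t}$ be the greedy set for $f_i$ after $t$ steps. By dynamic programming, choose integers $t_i\ge0$ with $\sum_it_i\le k$ that maximize $\sum_i(f_i(B_{i,t_i})-p_i)_+$. The packed set is $\bigcup_iB_{i,t_i}$. By monotonicity, its gain is at least this maximum.

**The focused sets** serve users who want the same items. For weights $y\in[0,1]^m$, let $B(y)$ be the greedy set for $\sum_iy_if_i$ after $k$ steps. Each item $x$ defines new weights $y^x\in[0,1]^m$ by

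$$y^x_i=y_i\cdot\frac{\theta}{g\pi_i}\cdot\frac{\min\{\tau,\Delta_i(x,B(y))\}}{\tau}.$$

The focused sets are the sets $B(y)$ for all $y$ reachable from the all-ones vector by at most $r$ such updates.

Let $\Lambda_0=\sum_if_i(B_{i,k})$. By (1), we have $\Lambda_0/m\le OPT\le2\Lambda_0$, so we may assume $\Lambda_0>0$.

> **Algorithm 1: Reweighting-based Algorithm**
>
> 1. For each $\Lambda\in\{2^{-j}\Lambda_0:0\le j\le\lceil\log_2m\rceil\}$:
>    - Set $\theta\leftarrow\Lambda/(128al)$ and $p_i\leftarrow0$ for all $i$.
>    - For $j=1,\dots,l$, let $S_j$ be a packed or focused set of largest gain, and update $p_i\leftarrow\max\{p_i,f_i(S_j)\}$ for all $i$.
> 2. Return the best list $S_1,\dots,S_l$ found.

For fixed $r$, the running time is $n^r\,\mathrm{poly}(n,m)$. For the analysis, define the *surplus* of user $i$ by

$$s_i=\max_{|S|\le k}\big(f_i(S)-\tau|S|\big).$$

We first show that packing fails only when the surpluses are small.

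**Lemma 1.** *If $\sum_ip_i\le l\theta$ and the packed set has gain less than $\theta$, then $\sum_is_i\le4l\theta$.*

*Proof:* Let $t_i$ be the size of a set attaining $s_i$, and let $I=\{i:s_i>2p_i\}$. By (1),

$$f_i(B_{i,t_i})-p_i\ge\frac{s_i-2p_i}2+\frac{\tau t_i}2.$$

Suppose that $\sum_{i\in I}t_i>k$. Then some $I'\subseteq I$ has $k/2\le\sum_{i\in I'}t_i\le k$: take one user with $t_i\ge k/2$ if there is one, and otherwise add users until the sum reaches $k/2$. Packing $I'$ gains at least $\tau k/4=\theta$, a contradiction.

Hence all of $I$ can be packed, and so $\sum_{i\in I}(s_i-2p_i)<2\theta$. Therefore $\sum_is_i\le2l\theta+2\theta\le4l\theta$. $\square$

Next, consider a set $S^*$ with $|S^*|\le k$ and a group $G\subseteq[m]$ such that

$$f_i(S^*)\ge\max\{4s_i,\ 16a\pi_i\}\quad\text{for all }i\in G.\tag{2}$$

Define

$$M(y)=\sum_{i\in[m]}y_i\pi_i,\qquad W(y)=\sum_{i\in G}y_if_i(S^*).$$

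The next lemma shows that some update shifts the weights toward $G$.

**Lemma 2.** *Suppose that $\mathrm{gain}(B(y))<\theta$ and $W(y)\ge16\theta$. Then $W(y)\le2(M(y)+\theta)$, and some $x\in S^*$ satisfies*

$$M(y^x)\le\frac{M(y)+\theta}{4g},\qquad W(y^x)\ge\frac ag\,W(y).$$

*Proof:* Write $B=B(y)$. Since $y_i\le1$ and $p_i\le\pi_i$, we have $\sum_iy_if_i(B)\le M(y)+\theta$. The first inequality of (1) now gives $W(y)\le2(M(y)+\theta)$. The second gives, for every item $x$,

$$M(y^x)\le\frac{\theta}{g\tau}\sum_iy_i\Delta_i(x,B)\le\frac{M(y)+\theta}{4g}.$$

Call $i\in G$ *exceptional* if $f_i(B)>f_i(S^*)/4$. By (2), such a user contributes at least $f_i(S^*)/8$ to $\mathrm{gain}(B)$. Hence the exceptional users contribute at most $8\theta$ to $W(y)$.

For any other $i\in G$, let $A=\{x\in S^*:\Delta_i(x,B)>\tau\}$. By monotonicity, submodularity and the definition of $s_i$,

$$f_i(S^*)\le f_i(B)+f_i(A)+\sum_{x\in S^*\setminus A}\Delta_i(x,B)\le f_i(B)+s_i+\sum_{x\in S^*}\min\{\tau,\Delta_i(x,B)\}.$$

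By (2), the last sum is at least $f_i(S^*)/2\ge8a\pi_i$. Thus $\sum_{x\in S^*}y_i^x\ge2aky_i/g$. Summing over the users of $G$ who are not exceptional,

$$\sum_{x\in S^*}W(y^x)\ge\frac{2ak}g\big(W(y)-8\theta\big)\ge\frac{ak}gW(y).$$

Since $|S^*|\le k$, one of the terms is at least $aW(y)/g$. $\square$

**Lemma 3.** *If $\sum_ip_i\le l\theta$ and $OPT\ge128al\theta$, then the packed set or some focused set has gain at least $\theta$.*

*Proof:* Suppose not. Fix an optimal solution, and let $o_i$ be the utility of user $i$ in it. We have $\sum_i\pi_i\le2l\theta$. By Lemma 1, the users with $o_i<\max\{4s_i,16a\pi_i\}$ have total utility at most $16l\theta+32al\theta\le64al\theta$.

Group the remaining users by their favorite optimal candidate. Some candidate $S^*$ and its group $G$ satisfy (2) and $\sum_{i\in G}f_i(S^*)\ge64a\theta$.

Starting from the all-ones vector $y^{(0)}$, Lemma 2 inductively gives weights $y^{(j)}$ for $j\le r$ such that

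$$W(y^{(j)})\ge64\theta\,\frac{a^{j+1}}{g^j},\qquad M(y^{(j)})\le\theta\Big(\frac{2l}{g^j}+1\Big).$$

The lemma applies for every $j\le r$ because $a\ge g^{r/(r+1)}\ge g^{j/(j+1)}$, which gives $W(y^{(j)})\ge64\theta$. At $j=r$, its first conclusion yields

$$64\theta\Big(\frac l{g^r}+1\Big)\le W(y^{(r)})\le2\big(M(y^{(r)})+\theta\big)\le4\theta\Big(\frac l{g^r}+1\Big),$$

a contradiction. $\square$

One guess in Algorithm 1 satisfies $OPT/2\le\Lambda\le OPT$. For this guess, Lemma 3 shows that every round gains at least $\theta$ until the total utility exceeds $l\theta$. The final utility is therefore at least $l\theta\ge OPT/(256a)$.

Moreover, we can always arrange that $a\le2m^{1/3}$. Take $r=0$ if $l\le m^{1/3}$, take $r=1$ if $m^{1/3}\le l\le m^{2/3}$, and take $r=2$ otherwise. This proves the following theorem.

**Theorem 1.** *For every fixed $r\ge0$, Algorithm 1 is a deterministic polynomial-time algorithm for* **P.0** *with ratio*

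$$\frac1{256}\big(l+(m/l)^r\big)^{-1/(r+1)}.$$

*In particular, for every $l$, some $r\in\{0,1,2\}$ gives ratio at least $m^{-1/3}/512$.*

## 4 Lower Bound for Value Oracles

We construct items together with a very large family of item sets, called blocks. Every candidate that serves a large group of users well must draw on a small number of blocks. We then make all blocks nearly worthless, except for $l$ hidden ones.

Throughout, $m$ is sufficiently large. Let

$$L=\lceil\log_2m\rceil,\qquad K=6L^2,\qquad d=4L^4,$$

and let $q$ be the power of two with $m\le lq^2<4m$. We assume $q>4dK$; otherwise $\sqrt{l/m}=\Omega(L^{-6})$ and Theorem 2 below is trivial. We also use an integer $w\ge1$, which will be $1$ in Theorem 2 and larger in Section 5.

**Curves.** Let $V=\mathbb F_q^2$. A *curve* is the graph of a univariate polynomial of degree less than $K$. We set the size constraint $k$ equal to the number of curves, so $k=q^K$. Each point lies on $D=k/q$ curves. Put $b=\sqrt k$.

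Let $\mathcal P$ be the space of bivariate polynomials of degree less than $d$ in each variable. We use the following fact for $d'\le4d$.

> **(F)** A nonzero bivariate polynomial of degree less than $d'$ in each variable vanishes entirely on fewer than $d'$ curves. It has fewer than $d'K$ zeros on every other curve.

Indeed, $\psi(\xi,c(\xi))$ has degree less than $d'K<q$. It is the zero polynomial only if $c$ is a root of $\psi$, viewed as a univariate polynomial over $\mathbb F_q[\xi]$.

**Tokens.** A *tensor* is a function $T:V^3\to\mathbb F_q^w$ whose components are polynomials of degree less than $d$ in each of the six variables. There are $q^{wd^6}$ tensors. For $v\in V$, let $T_v$ be the restriction of $T$ to the triples in which $v$ occurs. It consists of three slices, one for each position of $v$.

The pair $(v,T_v)$ is a *token* of $T$, with *location* $v$ and *label* $T_v$. Different tensors may share a token. Two tokens are *consistent* if their labels agree wherever both are defined.

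**Lemma 4.**

*(a) If two tokens are inconsistent, then some nonzero $\psi\in\mathcal P$ vanishes at the location of every token that is consistent with both.*

*(b) Let $X$ be a set of pairwise consistent tokens. Either some nonzero $\psi\in\mathcal P$ vanishes at all their locations, or they are all tokens of one tensor.*

*(c) If $T_v\ne T'_v$, then some $\psi\in\mathcal P$ with $\psi(v)\neq0$ vanishes at every $z$ with $T_z=T'_z$.*

*Proof:* (a) Take a triple at which the two labels differ. Fix two of its positions that together contain both locations, and let the third position vary. Both labels are defined on all the resulting triples, and some component of their difference is a nonzero $\psi\in\mathcal P$. The label of a token at $z$ is defined at the triple with $z$ in the free position. If this token is consistent with both, then $\psi(z)=0$.

(b) Let $Y$ be the set of locations, and suppose that no nonzero member of $\mathcal P$ vanishes on $Y$. Choose $I\subseteq Y$ such that evaluation $\mathcal P\to\mathbb F_q^I$ is bijective.

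The labels define one function $F$ on $Y^3$. Every axis-parallel line of $Y^3$ lies in the domain of one label, so on that line the components of $F$ agree with members of $\mathcal P$. Let $T$ be the tensor that equals $F$ on $I^3$. Extending from $I$ to $Y$ one position at a time gives $T=F$ on $Y^3$. Each slice of a label is determined by its values on $Y^2$, so every token in $X$ is a token of $T$.

(c) Take a triple containing $v$ and a component in which $T$ and $T'$ differ at that triple. Let a position holding $v$ vary, and let $\psi$ be the resulting difference. $\square$

**Items and blocks.** An *item* is a set of $q$ tokens of the form

$$x(c,T)=\{(v,T_v):v\in c\},$$

where $c$ is a curve and $T$ is a tensor. Let $\Omega$ be the set of all items. The *blocks* are the sets

$$E_T=\{x(c,T):c\text{ a curve}\},\qquad E_c=\{x(c,T):T\text{ a tensor}\}.$$

Note that $|E_T|=k$. For a family $J$ of blocks, let $E(J)$ denote their union.

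By Lemma 4(c) and (F), distinct blocks share fewer than $d$ items. For the same reason, an item outside $E_T$ contains fewer than $dK$ tokens of $T$. In particular, an item is determined by its curve and its labels at $dK$ fixed points of that curve. There are at most $q^{3wd^4}$ labels at a point, so

$$k\le n\le q^{4wKd^5},\qquad\ln n=O(wL^{23}).\tag{3}$$

The following lemma is the main step of the lower bound.

**Lemma 5.** *Let $H$ be a set of fewer than $2^t$ tokens. There is a family $J$ of at most $d\,2^{t(t+3)/2}$ blocks such that every item outside $E(J)$ contains at most $tdK$ tokens of $H$.*

*Proof:* We use induction on $t$. For $t=0$, take $J=\emptyset$.

For $t\ge1$, start with $H_1=H$. As long as $H_j$ contains an inconsistent pair, let $\psi_j$ be the polynomial that Lemma 4(a) gives for this pair. A token at whose location $\psi_j$ is nonzero is consistent with at most one member of the pair. Hence one member, $u_j$, is such that

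$$H'_j=\{u\in H_j:\ u\text{ is consistent with }u_j,\text{ and }\psi_j\text{ is nonzero at the location of }u\}$$

has fewer than $2^{t-1}$ elements. Add to $J$ the family given by induction for $H'_j$. Also add the blocks $E_c$ of all curves on which $\psi_j$ vanishes entirely. Then set $H_{j+1}=H_j\setminus\{u_j\}$.

After fewer than $2^t$ steps we reach a pairwise consistent set $X$, to which we apply Lemma 4(b). In the first case, add the blocks of the curves on which $\psi$ vanishes entirely. In the second case, add the block of the tensor. Altogether,

$$|J|\le2^t\big(d+d\,2^{(t-1)(t+2)/2}\big)\le d\,2^{t(t+3)/2}.$$

Now let $x\notin E(J)$. If $x$ contains no $u_j$, then $x\cap H\subseteq X$, and in either case $|x\cap X|<dK$.

Otherwise, let $j$ be the first index with $u_j\in x$. Then $x\cap H\subseteq H_j$, and all tokens of $x$ are consistent with $u_j$. So each token of $x\cap H$ either lies in $H'_j$ or is located at a zero of $\psi_j$. By induction and (F), there are at most $(t-1)dK+dK$ such tokens. $\square$

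**Users.** Let $h$ map the tokens independently and uniformly to $[m]$. Let $\Omega_i$ be the set of items containing a token that is mapped to $i$.

Call $h$ *balanced* if, for every sequence of $m$ items and every $U\subseteq[m]$, at most $2q|U|+m(\ln n+2)$ distinct tokens of these items are mapped into $U$. For a fixed sequence and a fixed $U$, this number $Z$ is binomial with mean at most $q|U|$, so $\mathbb E[e^Z]\le e^{2q|U|}$. By Markov's inequality and a union bound over $n^m2^m$ choices, $h$ is balanced with probability at least $1-e^{-m}$.

**Lemma 6.** *Suppose that $h$ is balanced. Suppose also that the $f_i$ are monotone and satisfy*

$$f_i(S)\le4db|J|+|(S\cap\Omega_i)\setminus E(J)|\tag{4}$$

*for every $S$ and every family $J$ of at most $b$ blocks. Then*

$$OPT\le O\big(1/l+wL^{23}\sqrt{l/m}\big)\cdot mD.$$

*Proof:* Fix a candidate $S$ and a group $U\subseteq[m]$. By monotonicity, we may assume $|S|=k$. Let the load $\lambda(u)$ be the number of items of $S$ that contain the token $u$. Call $u$ *heavy* if $\lambda(u)>k/m$, and *light* otherwise.

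The total load is $qk$, so there are fewer than $qm\le2^{2L}$ heavy tokens. Lemma 5 gives a family $J$ with $|J|\le d\,2^{2L^2+3L}$ such that each item outside $E(J)$ has at most $2LdK$ heavy tokens. Since $b\ge2^{3L^2}$, we have $4dm|J|\le b$.

Let $\Sigma$ be the total load of the light tokens mapped into $U$. Summing (4) over $U$ gives

$$\sum_{i\in U}f_i(S)\le k+2LdKk+\Sigma.$$

To bound $\Sigma$, draw $m$ items from $S$ independently and uniformly. A light token $u$ appears in the sample with probability $1-(1-\lambda(u)/k)^m\ge m\lambda(u)/(2k)$. Since $h$ is balanced,

$$\frac{m\Sigma}{2k}\le2q|U|+m(\ln n+2).$$

Together with (3), this yields

$$\sum_{i\in U}f_i(S)\le k\big(4q|U|/m+O(wL^{23})\big).$$

Summing over the $l$ optimal candidates and the groups they serve gives $OPT\le k(4q+O(lwL^{23}))$. The lemma follows from $k=qD$, $q^2/m<4/l$ and $lq/m<2\sqrt{l/m}$. $\square$

We now define utilities that satisfy (4), following Balcan and Harvey [1]. Let $\beta(j)=dj(4b-j)$. For a family $\mathcal G$ of blocks, put

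$$\rho_{\mathcal G}(S)=\min\Big\{D,\ \min_{J\subseteq\mathcal G,\ |J|\le b}\big(\beta(|J|)+|S\setminus E(J)|\big)\Big\}.$$

**Lemma 7.** *The function $\rho_{\mathcal G}$ is a matroid rank function. If $E_T\notin\mathcal G$, then every $S\subseteq E_T$ with $|S|\ge D$ has $\rho_{\mathcal G}(S)=D$.*

*Proof:* The function vanishes at $\emptyset$, and all its marginals are $0$ or $1$. We check submodularity on a pair $S,S'$. If either set has value $D$, the inequality follows from monotonicity. Otherwise, let $I$ and $J$ be minimizing families for $S$ and $S'$. Counting item by item gives

$$|(S\cup S')\setminus E(I\cup J)|+|(S\cap S')\setminus(E(I)\cap E(J))|\le|S\setminus E(I)|+|S'\setminus E(J)|.$$

Replacing $E(I)\cap E(J)$ by $E(I\cap J)$ increases the left side by at most $d\,|I\setminus J|\,|J\setminus I|$. This increase is paid for by

$$\beta(|I|)+\beta(|J|)-\beta(|I\cup J|)-\beta(|I\cap J|)=2d\,|I\setminus J|\,|J\setminus I|.$$

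So the families $I\cup J$ and $I\cap J$ certify submodularity when $|I\cup J|\le b$. When $b<|I\cup J|\le2b$, we have $\beta(|I\cup J|)\ge3db^2\ge D$, so the same upper bound on $\rho_{\mathcal G}(S\cup S')$ holds.

For the last claim, a family $J\subseteq\mathcal G$ with $|J|\le b$ covers at most $d|J|\le\beta(|J|)$ items of $E_T$. $\square$

Combining these lemmas gives the lower bound.

**Theorem 2.** *Let $m$ be sufficiently large and let $1\le l\le m$. Every randomized algorithm for* **P.0** *that makes at most $n^{\log_2m}$ value queries has ratio*

$$O\big(1/l+\sqrt{l/m}\,\log^{23}m\big).$$

*This holds even if $n\ge m$ and every $f_i$ is a matroid rank function.*

*Proof:* Take $w=1$, and let $\mathcal B$ be the family of all blocks. Choose tensors $T^1,\dots,T^l$ uniformly, independently of each other and of $h$. Let $\mathcal G=\mathcal B\setminus\{E_{T^1},\dots,E_{T^l}\}$, and define

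$$f_i^0(S)=\rho_{\mathcal B}(S\cap\Omega_i),\qquad f_i(S)=\rho_{\mathcal G}(S\cap\Omega_i).$$

The input is $(f_i)$, and $(f_i^0)$ is a reference instance.

We first bound the optimum of the input. Two independent tensors have the same label at a given point with probability at most $q^{-d^4}$. So, with probability $1-o(1)$, the chosen tensors have $lq^2\ge m$ distinct tokens. In that event, each user receives one of these tokens under $h$ with probability at least $1-1/e$. If user $i$ receives a token of $T^j$, then $|E_{T^j}\cap\Omega_i|\ge D$, and $f_i(E_{T^j})=D$ by Lemma 7. Hence $\mathbb E[OPT]\ge mD/2$.

Now fix $h$ and the random choices of the algorithm, and run it on the reference instance. Append the $ml$ queries that evaluate its output. For each query $(i,S)$, fix a minimizing family for $f_i^0(S)$, using the empty family if the value is $D$. If this family contains no $E_{T^j}$, then $f_i(S)=f_i^0(S)$.

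These families do not depend on the chosen tensors. By (3), the number of tensors is $q^{d^6}\ge n^{L^2/6}$. The probability that some family contains a chosen block is therefore at most

$$(n^L+ml)\,b\,l\,n^{-L^2/6}\le1/m.$$

Outside this event, the algorithm has the same output and the same value on both instances.

The reference instance satisfies (4), and no solution has value above $mD$. By Lemma 6, the expected value of the algorithm on the input is at most

$$\big(O(1/l+L^{23}\sqrt{l/m})+1/m+e^{-m}\big)\,mD.$$

Comparing this with $\mathbb E[OPT]\ge mD/2$ proves the theorem. $\square$

Theorem 1 with $r\in\{0,1\}$ matches this bound whenever $l\le\sqrt m$. Taking $l=\lceil m^{1/3}\rceil$ in Theorem 2 matches the guarantee for arbitrary $l$.

**Corollary 1.** *Up to factors polylogarithmic in $m$, the best ratio attainable with polynomially many value queries is $\max\{1/l,\sqrt{l/m}\}$ for every $l\le\sqrt m$. In the worst case over all $l$, it is $m^{-1/3}$.*

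## 5 Lower Bound for Explicit Functions

We next show that the exponent $1/3$ persists when the utilities are given explicitly. We assume the randomized Exponential Time Hypothesis (ETH). By sparsification [9] and the usual splitting of variables, it implies that no bounded-error algorithm decides satisfiability of formulas with $N$ clauses in time $2^{o(N)}$. This holds even when each clause has at most three literals and each variable occurs in at most three clauses.

Fix $\delta>0$ and such a formula. Let $q$ be the least power of two with $q\ge N^{1/\delta}$, and set $l=q$ and $m=q^3$. Then $L=\Theta(\log N)$, and the construction of Section 4 applies for large $N$. In place of hiding blocks, we encode the formula in a test on tokens. Tokens that pass the test are *valid*, and an item is valid if all its tokens are valid.

**Lemma 8.** *For some $w=O(N/d^6)$, a randomized polynomial-time procedure constructs, with probability $1-o(1)$, a polynomial-time test with the following properties.*

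*(a) If the formula is satisfiable, then there are $q$ tensors whose tokens are all valid and pairwise distinct.*

*(b) If the formula is unsatisfiable, then every $E_T$ contains fewer than $4d$ valid items.*

*Proof:* Choose $\Gamma_0\subseteq\mathbb F_q$ of size $d/4$. Let $\Gamma=\Gamma_0^2$, $R=|\Gamma|$ and $Z(\xi)=\prod_{\gamma\in\Gamma_0}(\xi-\gamma)$.

Place each clause at an independent uniform point of $\Gamma$. Place each variable at the triple listing the points of its clauses, padded with fresh uniform points. Each such triple is uniform, and it is independent of the triples of all but six other variables. Since $R$ is polylogarithmic in $N$, Chebyshev's inequality shows that, with probability $1-o(1)$, every point has at most $2N/R$ clauses and every triple has at most $6N/R^3$ variables.

We divide the components of a tensor $T$ into three groups.

- The first group has $\lceil6N/R^3\rceil$ components. Each variable receives its own *cell*, which is the value of one of these components at the variable's triple.
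- For each $j\le\lceil2N/R\rceil$, the second group stores two polynomials $P_j,P'_j\in\mathcal P$. Each is a component of $T(\cdot,z,z')$, with its own choice of component and of $(z,z')\in\Gamma^2$. This requires $O(N/R^3)$ components.
- The third group is one spare component.

Let $\langle T_v\rangle$ be the vector of coefficients of the three slices of $T_v$ in the first group. The cells of the variables in the $j$th clause at $z\in\Gamma$ are linear functions of $\langle T_z\rangle$. Multiply together the factors $1-\text{cell}$ for the positive literals of this clause and $\text{cell}$ for its negative literals. This gives a polynomial $Q_{z,j}$ of degree at most three in the coefficient vector. Put $Q_{z,j}=0$ if there is no such clause.

Let $\chi_z$ be the Lagrange polynomial of $z$ on the grid $\Gamma$. A token at $v=(\xi,\eta)$ is valid if, for every $j$,

$$\sum_{z\in\Gamma}\chi_z(v)\,Q_{z,j}(\langle T_v\rangle)=Z(\xi)P_j(v)+Z(\eta)P'_j(v).\tag{5}$$

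This condition depends only on the token. For a fixed tensor, both sides are polynomials in $v$ of degree less than $4d$ in each variable.

(a) Write a satisfying 0/1 assignment into the cells, and interpolate the first group with degree less than $d/4$ in each variable. The left side of (5) then lies in $\mathcal P$ and vanishes on $\Gamma$. Dividing it by $Z(\xi)$ and $Z(\eta)$ leaves no remainder and gives suitable $P_j,P'_j\in\mathcal P$. Interpolation in the last two positions stores them in the second group. The $q$ constant choices for the spare component give the required tensors.

(b) Suppose that some tensor satisfied (5) for all $j$ at all points of $\Gamma$. Setting a variable to true exactly when its cell equals $1$ would then satisfy every clause. So, for each tensor, one of the equations (5) is not a polynomial identity. By (F), that equation holds along fewer than $4d$ entire curves. $\square$

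**Theorem 3.** *Assume randomized ETH. For every $\delta>0$, no randomized polynomial-time algorithm for* **P.0** *has ratio $m^{-1/3+\delta}$, even when all $f_i$ are explicitly given coverage functions.*

*Proof:* Use the test of Lemma 8 and a random $h$. Let $f_i(S)$ be the number of curves $c$ such that $S\cap\Omega_i\cap E_c$ contains a valid item. This is a coverage function.

By (3), we have $\ln n=O(wL^{23})=O(N/\log N)$. The items on a fixed curve form the image of a linear map on tensors, so they can be listed from a basis. Hence the instance can be written down in time $2^{o(N)}$.

If the formula is satisfiable, the $l$ tensors of Lemma 8(a) have $m$ distinct tokens. With probability $1-o(1)$, at least half of the users receive one of them. Each such user obtains at least $D$ from the corresponding block, so $OPT\ge mD/2$.

If the formula is unsatisfiable, then $f_i(E_T)<4d$ and $f_i(E_c)\le1$ for all $i$, $T$ and $c$. Subadditivity gives (4). By Lemma 6, $OPT\le O(N/q)\cdot mD$ with probability $1-o(1)$.

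Since $m^{-1/3+\delta}\ge N^3/q$, the best of polynomially many runs of the supposed algorithm distinguishes the two cases with high probability. This decides the formula in time $2^{o(N)}$, contradicting the hypothesis. $\square$

**Discussion on Scenarios with More than $\sqrt m$ Candidates.** Our results determine the worst-case exponent, and the exponent for each $l\le\sqrt m$. They do not determine it for each larger $l$. For example, at $l=m^{2/3}$, Theorem 1 gives $\Omega(m^{-1/3})$, while Theorem 2 only excludes ratios much larger than $m^{-1/6}$. The hard instances also use non-additive utilities and a number of items that is superpolynomial in $m$. We leave open whether a better exponent is possible for additive utilities, or when $n$ is bounded by a fixed polynomial in $m$.
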